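# Noise Tracking: Exact Local Minimizers for Non-Convex Penalized Quantile Regression, and Local Search in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for quantile regression with non-convex penalties concern approximate stationarity. They do not say when an algorithm reaches a local minimizer or settles on its active coefficients. We show that reaching even a stationary point is CLS-hard in the worst case, and that a little noise in the data changes the picture. Our main result is an isolation theorem for arbitrary search routines: if the objective drifts slowly at random, then at a typical time the routine finds no substantially different point that is nearly as good as the current one. For Gaussian perturbations of arbitrary data, this yields an exact local minimizer in polynomial time for piecewise linear folded concave penalties. For the minimax concave penalty (MCP) and the smoothly clipped absolute deviation (SCAD), it yields an exact strict local minimizer in subexponential time. The same theorem gives a smoothed polynomial-time algorithm for every combinatorial local search problem with linear costs and polynomially bounded integer variables. It also shows that a randomly tilted smooth non-convex function can be locally minimized to accuracy $\varepsilon$ with a polynomial number of evaluations plus $O(\log\log(1/\varepsilon))$.

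## I. Introduction

Quantile regression tolerates heavy tails and describes more of the response distribution than its mean. The SCAD and MCP penalties [1], [2] select predictors with less bias than the $l_1$ norm. Both properties are useful when data are spread over many devices, but the combined objective is neither smooth nor convex.

Available methods include local linear approximation (LLA) [3], sub-gradient methods [4], variable smoothing [5], and the federated smoothing proximal gradient method of Mirzaeifard, Ghaderyan and Werner [6], which motivates this paper. Their complexity bounds are polynomial in $1/\varepsilon$ for an $\varepsilon$-stationary point. Such a dependence is unavoidable for general smooth or weakly convex functions in high dimension [7], [8]. However, a nearly stationary point may be far from every local minimizer and may have a different support. Generic linear perturbations remove degenerate critical points [9], but that statement gives no running time.

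A similar gap appears in discrete optimization. Approximate local optima are easy to find [10], whereas exact ones are often complete for the class PLS [11]. Its continuous counterpart is CLS, for which finding Karush–Kuhn–Tucker (KKT) points of quadratic programs is complete [12]. Smoothed analysis [13] asks whether such hardness survives a small random perturbation of the input. Beier and Vöcking [14] gave a general answer for global binary optimization.

For local optimization, the results we know depend on the structure of the problem. Local max-cut has polynomial bounds on complete graphs [15] and quasi-polynomial bounds on general graphs [16], [17]. A framework with structural conditions appears in [18], and a smoothed approximation scheme for congestion games in [19]. The bounds in [15]–[18] hold for every improving sequence. No statement of that kind can hold in general [20].

We instead design the search. The algorithm follows a slowly drifting random objective that ends at the given instance. A random step of size $\delta$ raises the expected value by only $O(\delta^2)$. If two different candidates are nearly tied, choosing between them after the step gains $\Omega(\delta)$. The objective is bounded, so near-ties must be rare.

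This is an algorithmic relative of the isolation lemmas in [14], [21], which concern the global optimum. Random-walk perturbations have been used in online learning [22]. Following a path from a random instance, and exploiting the randomness of the input, are ideas from polynomial system solving [23], [24].

The contributions are as follows.

- We prove an isolation theorem that places no structural condition on the objective or the search routine (Theorem 1).
- For perturbed data, we compute an exact strict local minimizer of MCP or SCAD penalized quantile regression in subexponential time (Theorem 2). Piecewise linear penalties need only polynomial time (Theorem 3). Neither result assumes sparsity, similar clients, or any condition on the unperturbed design beyond bounded entries.
- We give smoothed polynomial-time algorithms for all linear-cost local search problems with polynomially bounded integer variables (Theorem 4), and for smooth non-convex local minimization (Theorem 5). To our knowledge, neither was available in this generality.
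- We prove that, without perturbation, MCP and SCAD stationarity is CLS-hard (Theorem 6).

Section II defines the model and Section III gives the algorithms. Section IV proves Theorems 1–3, and Section V proves Theorems 4–6. Section VI concludes.

***Mathematical Notations***: Vectors and matrices are bold. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $u_+=\max(u,0)$, and TV is total variation distance. Arithmetic on real numbers is exact. Except in Theorem 6, time counts arithmetic operations, Gaussian samples, oracle calls and linear programs of polynomial size.

## II. Preliminaries

### A. Sparse Quantile Regression Framework

The clients together hold $n$ observations $(\mathbf x_i,y_i)\in\mathbb R^P\times\mathbb R$, forming $(\mathbf X,\mathbf y)$. Put $N=n+P$ and $\rho_\tau(u)=\tau u+(-u)_+$. The objective is

$$F(\mathbf w)=\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^\top\mathbf w)+n\sum_{p=1}^P g(|w_p|).\tag{1}$$

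This is the problem of [6] without a separate intercept. The penalty has $g(0)=0$ and

$$g'_{\rm MCP}(u)=(\lambda-u/\gamma)_+,\qquad g'_{\rm SCAD}(u)=\min\Big\{\lambda,\frac{(\gamma\lambda-u)_+}{\gamma-1}\Big\},$$

with $\gamma\ge1$ and $\gamma\ge2$, respectively. In both cases $g$ is concave and $0\le g'\le\lambda$. Moreover, $g'$ is 1-Lipschitz, vanishes beyond $\gamma\lambda$, and is at least $\lambda/2$ on $[0,\lambda/2]$. A point is *stationary* if all directional derivatives of $F$ there are non-negative.

Define the affine functions $h_i(\mathbf w)=y_i-\mathbf x_i^\top\mathbf w$ for $i\le n$ and $h_{n+p}(\mathbf w)=w_p$. A *vertex* is a point where $P$ of these functions, with linearly independent gradients, vanish.

For $I=(\mathbf a,\mathbf y)$ with $\mathbf a\in[1/2,3/2]^N$, define the weighted objective

$$F_I(\mathbf w)=\sum_{i\le n}a_i\rho_\tau(h_i(\mathbf w))+n\sum_p g(a_{n+p}|w_p|).\tag{2}$$

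In the variables $a_{n+p}w_p$, this is (1) for the data $a_ix_{ip}/a_{n+p}$ and $a_iy_i$.

Replacing each $g$ in (2) by its tangent at $a_{n+p}|v_p|$ gives the LLA majorant $M_{I,\mathbf v}$ [3]. It is convex and piecewise linear, and

$$F_I(\mathbf w)\le M_{I,\mathbf v}(\mathbf w)\le F_I(\mathbf w)+2n\|\mathbf w-\mathbf v\|^2.\tag{3}$$

**Lemma 1.** *The function $M_{I,\mathbf v}$ attains its minimum at a vertex. If $\mathbf v$ is a vertex and no other vertex minimizes $M_{I,\mathbf v}$, then $\mathbf v$ is a strict local minimizer of $F_I$.*

*Proof.* The hyperplanes $h_i=0$ divide $\mathbb R^P$ into pointed polyhedra whose extreme points are vertices. The majorant is non-negative and affine on each of them, which proves the first claim.

At a vertex $\mathbf v$, the columns of $\mathbf X$ in its support are linearly independent. All other coordinates have positive weight in $M_{I,\mathbf v}$. The majorant is therefore coercive, and its minimizers form the convex hull of the minimizing vertices. Under the hypothesis, $\mathbf v$ is the unique minimizer. A convex piecewise linear function grows at least linearly away from a unique minimizer, so (3) proves the second claim. ∎

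Polynomially many linear programs find a minimizing vertex. When $\mathbf v$ is a vertex, they also find a second minimizing vertex if one exists, by lexicographic optimization over the optimal set.

### B. Smoothed Instances

**Definition 1.** Let $\Theta\ge1$ and $0<\sigma\le1$. An array is *$(\Theta,\sigma)$-smoothed* if its entries are independent Gaussians with variance $\sigma^2$ and arbitrary unknown means in $[-\Theta,\Theta]$.

We use two standard consequences of Pinsker's inequality.

- A shift by $\mathbf u$ changes the law of a smoothed array by at most $\|\mathbf u\|/(2\sigma)$ in TV.
- A map $u\mapsto(1+e)u+e'$ with $|e|,|e'|\le\epsilon\le1/2$ changes the law of one entry by at most $3\epsilon\Theta/\sigma$.

Our algorithms first solve a slightly modified instance. The modification depends only on their random coins, so it can be undone in advance.

**Lemma 2.** *Let the input $D$ be independent of the coins $\omega$, and let $\mathcal T_\omega$ be an invertible map of inputs. Suppose that an algorithm run on $(D,\omega)$ solves $\mathcal T_\omega D$ with probability at least $1-\alpha_0$. Then, run on $(\mathcal T_\omega^{-1}D,\omega)$, it solves $D$ with probability at least*

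$$1-\alpha_0-\mathbb E_\omega\,{\rm TV}(\mathcal T_\omega D,D).$$

*Proof.* Consider the set of pairs $(D',\omega)$ for which the output solves $\mathcal T_\omega D'$. Its probabilities under the laws of $(D,\omega)$ and $(\mathcal T_\omega^{-1}D,\omega)$ differ by at most $\mathbb E_\omega{\rm TV}(\mathcal T_\omega^{-1}D,D)$. This equals $\mathbb E_\omega{\rm TV}(D,\mathcal T_\omega D)$. ∎

## III. Noise Tracking for Penalized Quantile Regression

Let $\mathcal Z$ be any set, and let $f_0:\mathcal Z\to\mathbb R$ and $\boldsymbol\varphi:\mathcal Z\to\mathbb R^m$ satisfy

$$|f_0|\le B,\qquad\|\boldsymbol\varphi\|\le B,\qquad B\ge1.\tag{4}$$

Write $f_{\boldsymbol\theta}=f_0+\boldsymbol\theta^\top\boldsymbol\varphi$. A *search routine* $\mathcal A(z,\boldsymbol\theta)$ is any measurable procedure that returns a finite subset of $\mathcal Z$. It may use fresh coins of its own.

> **Algorithm 1: Noise tracking**
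>
> Input: $z_0\in\mathcal Z$, a routine $\mathcal A$, and $0<\delta\le s\le1$.
>
> 1. Set $T=\lceil\delta^{-2}\rceil$, $\beta=\sqrt{1-\delta^2/s^2}$ and $\mathcal L_0=\{z_0\}$.
> 2. Draw $\boldsymbol\theta_0\sim\mathcal N(\mathbf0,s^2\mathbf I)$, and draw $t$ uniformly from $\{1,\dots,T\}$.
> 3. For $k=1,\dots,t$:
>    - draw $\boldsymbol\xi_k\sim\mathcal N(\mathbf0,\mathbf I)$ and set $\boldsymbol\the_k$ by $\boldsymbol\theta_k=\beta\boldsymbol\theta_{k-1}+\delta\boldsymbol\xi_k$;
>    - choose $z_k\in\arg\min_{\mathcal L_{k-1}}f_{\boldsymbol\theta_k}$;
>    - set $\mathcal L_k=\mathcal L_{k-1}\cup\mathcal A(z_k,\boldsymbol\theta_k)$.
> 4. Return $z_t$ and $\mathcal L_t$.

Every $\boldsymbol\theta_k$ has law $\mathcal N(\mathbf0,s^2\mathbf I)$. The final perturbation $\boldsymbol\theta_t$ depends only on the coins, as Lemma 2 requires.

One application of Algorithm 1 suffices for Theorems 3–5. For MCP and SCAD, exponentially many vertices may lie close together, so we nest it at several scales.

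Assume that $\lambda,1/\lambda,\gamma,1/\tau,1/(1-\tau)\le\Theta$. For a failure probability $\alpha\in(0,1)$, put

$$\Lambda=\Big(\frac{10N\Theta}{\sigma\alpha}\Big)^5,\quad r_j=\Lambda^{-10^j},\quad s_j=r_j^3,\quad\delta_j=r_j^{9/2},\quad\eta_j=r_j^6.\tag{5}$$

Let $J$ be the least positive integer with $10^{J(J-1)/2}>n$. For an instance $I$, take $\boldsymbol\varphi=\nabla_{\mathbf a}F_I$, that is,

$$\varphi_i(\mathbf w)=\rho_\tau(h_i(\mathbf w))\ \ (i\le n),\qquad\varphi_{n+p}(\mathbf w)=n|w_p|\,g'(a_{n+p}|w_p|).\tag{6}$$

> **Algorithm 2: ${\rm Search}_j(I,\mathbf w)$**
>
> If $j\le J$, run Algorithm 1 from $\mathbf w$ with $f_0=F_I$, the map (6), and parameters $s_j,\delta_j$. Return its list. The routine $\mathcal A(\mathbf z,\boldsymbol\theta)$ is:
>
> 1. Draw $\boldsymbol\zeta\sim\mathcal N(\mathbf0,\mathbf I_n)$. Call the round *admissible* if $\|\boldsymbol\theta\|\le\Lambda s_j$ and $\|\boldsymbol\zeta\|\le\Lambda$.
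> 2. If it is admissible, return ${\rm Search}_{j+1}(I+(\boldsymbol\theta,\eta_j\boldsymbol\zeta),\mathbf z)$. Otherwise return $\{\mathbf z\}$.
>
> If $j=J+1$:
>
> 1. Find a vertex $\mathbf v$ minimizing $M_{I,\mathbf w}$.
> 2. Find a vertex $\mathbf v'$ minimizing $M_{I,\mathbf v}$, different from $\mathbf v$ if possible.
> 3. Return $\mathbf w,\mathbf v,\mathbf v'$, together with all points of $[\mathbf w,\mathbf v]$ and $[\mathbf v,\mathbf v']$ where a coordinate that varies along the segment equals $\pm\lambda/4$.

The estimate is the vertex $\mathbf v$ from the last innermost call of ${\rm Search}_1((\mathbf1,\mathbf y),\mathbf0)$, used together with Lemma 2.

**Remark 1.** Clients can apply all perturbations locally from shared coins. The data enter only through loss evaluations and convex weighted-$l_1$ quantile regressions, whose losses are sums over clients.

## IV. Convergence Proof

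We first analyze Algorithm 1. For this purpose, let its loop continue to $k=T+1$. Choose $z_k^*\in\arg\min_{\mathcal L_k}f_{\boldsymbol\theta_k}$, and define

$$V_k=f_{\boldsymbol\theta_k}(z_k^*),\qquad G_k=f_{\boldsymbol\theta_k}(z_{k-1}^*)-V_k\ge0.$$

Thus $G_k$ is the gain in round $k$. Its average is of second order in $\delta$.

**Lemma 3.** *With $\kappa=6B\sqrt m/s$, we have $T^{-1}\sum_{k=1}^{T+1}\mathbb EG_k\le\kappa\delta^2$.*

*Proof.* The vector $\boldsymbol\xi_k$ is centered and independent of the earlier rounds. Therefore

$$\mathbb EG_k=\mathbb EV_{k-1}-\mathbb EV_k-(1-\beta)\,\mathbb E\big[\boldsymbol\theta_{k-1}^\top\boldsymbol\varphi(z_{k-1}^*)\big].$$

We have $1-\beta\le\delta^2/s^2$ and $\mathbb E\|\boldsymbol\theta_k\|\le s\sqrt m$. By (4), the last term has magnitude at most $B\sqrt m\,\delta^2/s$, and $|\mathbb EV_k|\le2B\sqrt m$. Summing gives

$$\sum_{k=1}^{T+1}\mathbb EG_k\le4B\sqrt m+(T+1)B\sqrt m\,\delta^2/s.$$

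Divide by $T\ge\delta^{-2}$. ∎

A near-tie produces a gain of first order in the following round. This gives the main theorem.

**Theorem 1 (Isolation Property).** *Assume (4), and let $0<r\le1$. For every search routine, with probability at least $1-200B\sqrt m\,\delta/(sr)$, all $z\in\mathcal L_t$ satisfy:*

1. *$f_{\boldsymbol\theta_t}(z)\ge f_{\boldsymbol\theta_t}(z_t)-\delta r/16$;*
2. *if $f_{\boldsymbol\theta_t}(z)\le f_{\boldsymbol\theta_t}(z_t)+\delta r/16$, then $\|\boldsymbol\varphi(z)-\boldsymbol\varphi(z_t)\|<r$.*

*Proof.* Let $\mathcal B_k$ be the event that some $z\in\mathcal L_k$ satisfies

$$f_{\boldsymbol\theta_k}(z)\le V_k+\delta r/8\quad\text{and}\quad\|\mathbf d\|\ge r/2,\qquad\mathbf d=\boldsymbol\varphi(z)-\boldsymbol\varphi(z_k^*).$$

Let $\mathcal C_k$ be the event $(1-\beta)\|\boldsymbol\theta_k\|\le\delta/4$. Both events are determined by the first $k$ rounds. On their intersection, choose the first such $z$ in the list. Since $z\in\mathcal L_{k+1}$,

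$$\begin{aligned}G_{k+1}&\ge f_{\boldsymbol\theta_{k+1}}(z_k^*)-f_{\boldsymbol\theta_{k+1}}(z)\\&\ge-\delta r/8+(1-\beta)\boldsymbol\theta_k^\top\mathbf d-\delta\boldsymbol\xi_{k+1}^\top\mathbf d\\&\ge\delta\|\mathbf d\|(U-1/2),\end{aligned}$$

where $U=-\boldsymbol\xi_{k+1}^\top\mathbf d/\|\mathbf d\|$ is conditionally standard normal.

We have $G_{k+1}\ge0$ and $\mathbb E(U-1/2)_+>1/6$. Hence $\mathbb EG_{k+1}\ge(\delta r/12)\Pr(\mathcal B_k\cap\mathcal C_k)$. Averaging over the independent index $t$, Lemma 3 and Markov's inequality give

$$\Pr(\mathcal B_t\cap\mathcal C_t)\le\frac{12\kappa\delta}r,\qquad\Pr\Big(G_t>\frac{\delta r}{16}\Big)\le\frac{16\kappa\delta}r,\qquad\Pr(\mathcal C_t^c)\le\frac{4\delta\sqrt m}s.$$

These probabilities sum to at most $172B\sqrt m\,\delta/(sr)$.

Outside the three events, $f_{\boldsymbol\theta_t}(z_t)-V_t\le G_t\le\delta r/16$, which proves part 1. In part 2, both $z$ and $z_t$ have value at most $V_t+\delta r/8$. Since $\mathcal B_t$ fails, both images under $\boldsymbol\varphi$ are at distance less than $r/2$ from $\boldsymbol\varphi(z_t^*)$. ∎

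We now turn to Algorithm 2. By (5), admissible rounds keep all weights in $[1/2,3/2]$. The next lemma shows that Theorem 1 applies at every level.

**Lemma 4.** *Suppose that $F_I(\mathbf w)\le\Lambda/4+j$. Every output $\mathbf w'$ of ${\rm Search}_j(I,\mathbf w)$ satisfies $F_I(\mathbf w')\le F_I(\mathbf w)+r_j$.*

*If $j\le J$, then (4) holds with $B=\Lambda$ on a set containing all outputs. In an admissible round $k$, the inner call satisfies the hypothesis at level $j+1$, and its outputs obey*

$$f_{\boldsymbol\theta_k}(\mathbf w')\le f_{\boldsymbol\theta_k}(z_k)+\delta_jr_j/16.\tag{7}$$

*Proof.* We use downward induction on $j$. At level $J+1$, the claim follows from (3) and convexity of the majorants along the two segments.

Let $j\le J$ and $r=r_j$. Concavity gives $ug'(u)\le g(u)$, so $\|\boldsymbol\varphi\|\le2F_I$. The derivative of $a\mapsto ng(a|w_p|)$ is $4n\gamma^2\lambda^2$-Lipschitz on $[1/2,3/2]$, uniformly in $w_p$. Also, $F_I$ is $2\sqrt n$-Lipschitz in $\mathbf y$.

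Consider an admissible round, and put $I'=I+(\boldsymbol\theta,\eta_j\boldsymbol\zeta)$. Everywhere on $\mathbb R^P$,

$$|f_{\boldsymbol\theta}-F_I|\le2\Lambda r^3F_I,\qquad|F_{I'}-f_{\boldsymbol\theta}|\le2\Lambda^3r^6.\tag{8}$$

The initial point stays in the list, so $f_{\boldsymbol\theta}(z_k)\le f_{\boldsymbol\theta}(\mathbf w)$. By (8), $F_{I'}(z_k)\le F_I(\mathbf w)+1$, which is the hypothesis for the inner call. Since $r_{j+1}=r^{10}$, induction and (8) give

$$f_{\boldsymbol\theta}(\mathbf w')\le f_{\boldsymbol\theta}(z_k)+5\Lambda^3r^6.$$

As $r\le\Lambda^{-10}$, this implies (7). It also gives

$$(1-2\Lambda r^3)F_I(\mathbf w')\le(1+2\Lambda r^3)F_I(\mathbf w)+5\Lambda^3r^6,$$

and hence $F_I(\mathbf w')\le F_I(\mathbf w)+r$. Finally, $J+2\le\Lambda/4$, so we may take $\mathcal Z=\{F_I\le\Lambda/2\}$. ∎

Follow the last round at every level. Write $I_0=(\mathbf1,\mathbf y)$. At level $j$, that round selects a point $\mathbf w^{(j)}$, then draws $\boldsymbol\zeta^{(j)}$, and calls the next level with

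$$I_j=I_{j-1}+(\boldsymbol\theta^{(j)},\eta_j\boldsymbol\zeta^{(j)}).$$

Let $\mathcal M_j$ be the list returned by this call, and let $h_i^j$ denote $h_i$ for the responses of $I_j$. Define the nearly active set

$$Z_j=\{i\le N:\ |h_i^{j-1}(\mathbf w^{(j)})|\le\Lambda r_j\}.$$

This set is determined before $\boldsymbol\zeta^{(j)}$ is drawn.

Call level $j$ *good* if its last round is admissible and the conclusion of Theorem 1 holds with $r=r_j$. At a good level, the inner search cannot activate any index outside $Z_j$.

**Lemma 5.** *Suppose that $\|\mathbf y\|_1\le\Lambda/4$ and level $j$ is good. If $\mathbf w\in\mathcal M_j$ and $|h_i^j(\mathbf w)|\le\Lambda r_{j+1}$, then $i\in Z_j$. In particular, $Z_{j+1}\subseteq Z_j$ for $j<J$.*

*Proof.* Put $r=r_j$, and let $\boldsymbol\varphi$ be the map (6) for $I_{j-1}$. Admissibility gives $|h_i^{j-1}(\mathbf w)|\le r^2$, so $\varphi_i(\mathbf w)\le r$. By (7) and Theorem 1,

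$$\varphi_i(\mathbf w^{(j)})<2r,\qquad\varphi_i<3r\ \text{ on }\mathcal M_j.$$

If $i\le n$, then $|h_i^{j-1}(\mathbf w^{(j)})|\le2\Theta r$, so $i\in Z_j$.

Suppose that $i=n+p$. Whenever $|u_p|\le\lambda/4$, we have $\varphi_i(\mathbf u)\ge n\lambda|u_p|/2$. Since $3r<n\lambda^2/8$, no point of $\mathcal M_j$ has $|u_p|=\lambda/4$.

The segments generated during the inner call form a connected set containing $\mathbf w$ and $\mathbf w^{(j)}$. If this set met $|u_p|=\lambda/4$, the list would contain such a point by construction. Since $|w_p|<\lambda/4$, it follows that $|w_p^{(j)}|<\lambda/4$. Therefore $|w_p^{(j)}|\le4r/(n\lambda)\le\Lambda r$.

The last assertion follows from $\mathbf w^{(j+1)}\in\mathcal M_j$. ∎

Fresh response noise now forces these sets to shrink.

**Lemma 6.** *If $\|\mathbf X\|\le\Lambda$ and $\|\mathbf y\|_1\le\Lambda/4$, then with probability at least $1-4J/\Lambda$, every level is good and $|Z_J|\le P$.*

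*Proof.* Condition on the input to the last call at level $j$. Its last round is inadmissible with probability at most $2N/\Lambda^2\le2/\Lambda$. Theorem 1 fails with probability at most $200\Lambda\sqrt N\,r_j^{1/2}\le1/\Lambda$.

Put $e_1=n$ and $e_{j+1}=\lfloor e_j/10^j\rfloor$. Then $|Z_1|\le P+e_1$ and $e_J=0$.

For $j<J$, suppose that $|Z_j|\le P+e_j$, and put $e=e_{j+1}+1$. Fix $S\subseteq Z_j$ of size $P+e$. Suppose that it contains $q$ coordinate indices and $P+e-q$ observation indices. Restrict $\mathbf X$ to these observations and to the other $P-q$ columns. The column space of this submatrix has codimension at least $e$.

If some $\mathbf w$ satisfies $|h_i^j(\mathbf w)|\le\Lambda r_{j+1}$ for all $i\in S$, the corresponding response vector lies within distance

$$(\sqrt n+\|\mathbf X\|\sqrt P)\,\Lambda r_{j+1}\le\Lambda^3r_{j+1}$$

of that column space. Project onto $e$ orthonormal directions perpendicular to it. Over the fresh noise $\eta_j\boldsymbol\zeta^{(j)}$, the event has probability at most

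$$(\Lambda^3r_{j+1}/\eta_j)^e\le r_j^e\le\Lambda^{-e_j}.$$

Counting complements in $Z_j$ shows that there are at most $\Lambda^{e_j-1}$ choices of $S$. Except with probability $1/\Lambda$, none of them admits such a $\mathbf w$. When level $j$ is good, Lemma 5 then gives $|Z_{j+1}|\le P+e_{j+1}$. Sum the failure probabilities over the levels. ∎

Only $P$ indices remain available, and they determine at most one vertex.

**Theorem 2 (MCP and SCAD).** *Let $(\mathbf X,\mathbf y)$ be $(\Theta,\sigma)$-smoothed, with $n\ge2$ and $\lambda,1/\lambda,\gamma,1/\tau,1/(1-\tau)\le\Theta$. With probability at least $1-\alpha$ over the data and coins, noise tracking returns an exact strict local minimizer of (1) in time*

$$\Big(\frac{N\Theta}{\sigma\alpha}\Big)^{2^{O(\sqrt{\log n})}}.$$

*In particular, the time is $\exp(N^{o(1)})$ when $\Theta$, $1/\sigma$ and $1/\alpha$ are polynomial in $N$.*

*Proof.* By Markov's inequality, the norm conditions of Lemma 6 fail with probability at most $\alpha/4$. Also, $4J/\Lambda\le\alpha/4$.

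On the event of Lemma 6, consider the vertices $\mathbf v,\mathbf v'$ from the last innermost call. By Lemma 5, all their active indices belong to $Z_J$. Each vertex has $P$ independent active equations, and $|Z_J|\le P$. Hence $\mathbf v'=\mathbf v$. By Lemma 1, $\mathbf v$ is a strict local minimizer of $F_{I_J}$.

Write $I_J=(\mathbf a,\mathbf y+\mathbf b)$. The vectors $\mathbf a$ and $\mathbf b$ depend only on the coins. By (2), the vector $(a_{n+p}v_p)_p$ is a strict local minimizer for the transformed data

$$\mathcal T_\omega:\qquad x_{ip}\mapsto a_ix_{ip}/a_{n+p},\qquad y_i\mapsto a_i(y_i+b_i).$$

If one of the last rounds is inadmissible, define $\mathcal T_\omega$ to be the identity. Each entry undergoes a map $u\mapsto(1+e)u+e'$ with $|e|,|e'|\le r_1$. The change in law is therefore at most $3N^2r_1\Theta/\sigma\le\alpha/4$, and Lemma 2 applies.

There are at most $\prod_{j\le J}\lceil r_j^{-9}\rceil=\Lambda^{O(10^J)}$ innermost calls. All other work is polynomial in this number. Finally, $J=O(\sqrt{\log n})$. ∎

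The nesting is unnecessary when the penalty has finitely many slopes. Consider

$$g(u)=\min_{1\le q\le Q}(b_qu+c_q),\qquad b_q\ge0,\quad c_1=0,\quad c_{q+1}-c_q\ge1/\Theta.\tag{9}$$

This class includes capped $l_1$ and the approximations of MCP and SCAD by finitely many tangent lines.

**Theorem 3 (Piecewise Linear Penalties).** *For $(\Theta,\sigma)$-smoothed data and a penalty (9), noise tracking returns an exact local minimizer of (1) with probability at least $1-\alpha$, in time ${\rm poly}(N,Q,\Theta,1/\sigma,1/\alpha)$.*

*Proof.* Use states $(\mathbf w,\mathbf q)$ with $\mathbf q\in\{1,\dots,Q\}^P$, and set

$$f_0=\sum_i\rho_\tau(h_i(\mathbf w))+n\sum_p(b_{q_p}|w_p|+c_{q_p}),\qquad\varphi_p=nb_{q_p}|w_p|.$$

Minimizing $f_{\boldsymbol\theta}$ over $\mathbf q$ gives the penalty $g((1+\theta_p)|w_p|)$. This corresponds to dividing column $p$ by $1+\theta_p$.

Start from $(\mathbf0,\mathbf1)$. If $\|\boldsymbol\theta\|>1/4$, the routine returns nothing. Otherwise it finds $\mathbf w'\in\arg\min f_{\boldsymbol\theta}(\cdot,\mathbf q)$. It returns $(\mathbf w',\mathbf q)$ and every state obtained from it by changing one $q_p$ without increasing $f_{\boldsymbol\theta}$.

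Every returned state has $f_{\boldsymbol\theta}\le\|\mathbf y\|_1$, and so $\|\boldsymbol\varphi\|\le f_0\le2\|\mathbf y\|_1$. Choose

$$B=\frac{16n\Theta}\alpha,\quad s=\frac{\alpha\sigma}{24N^2\Theta},\quad r=\frac1{4\Theta},\quad\delta=\frac{\alpha sr}{800B\sqrt P}.$$

With probability at least $1-3\alpha/4$, we have $2\|\mathbf y\|_1\le B$, $\|\boldsymbol\theta_t\|\le1/4$, and the conclusion of Theorem 1.

Suppose that the last round returns a state with $q'_p\ne q_p$. Its value differs from that of $(\mathbf w',\mathbf q)$ by at most $\delta r/16$, and its $\varphi_p$ differs by less than $2r$. Thus

$$n|c_{q_p}-c_{q'_p}|\le\tfrac52r+\tfrac1{16}r<1/\Theta,$$

contrary to (9). So $\mathbf q$ is the unique minimizer of $f_{\boldsymbol\theta_t}(\mathbf w',\cdot)$. Near $\mathbf w'$, the penalized objective therefore equals $f_{\boldsymbol\theta_t}(\cdot,\mathbf q)$, which $\mathbf w'$ minimizes.

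Let $\mathcal T_\omega$ be the column rescaling when $\|\boldsymbol\theta_t\|\le1/4$, and the identity otherwise. Its expected TV cost is at most $6N^2s\Theta/\sigma=\alpha/4$. Apply Lemma 2. ∎

**Remark 2.** The proof of Theorem 3 also allows fixed bounded responses and an unperturbed, unpenalized intercept. The proof of Theorem 2 rescales whole rows and does not cover such an intercept.

## V. General Consequences and Worst-Case Hardness

### A. Combinatorial Local Search

Consider a set of solutions $z$ with an arbitrary neighborhood relation. Each solution has a vector $\boldsymbol\varphi(z)\in\mathbb Z^m$ with $\|\boldsymbol\varphi(z)\|\le\Theta$, and its cost is $\mathbf c^\top\boldsymbol\varphi(z)$. As in the definition of PLS, we are given an initial solution and an oracle. For any cost vector and solution, the oracle returns a strictly better neighbor if one exists.

**Theorem 4 (Smoothed Local Search).** *If $\mathbf c$ is $(\Theta,\sigma)$-smoothed, an exact local optimum can be found with probability at least $1-\alpha$ in time ${\rm poly}(m,\Theta,1/\sigma,1/\alpha)$.*

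*Proof.* Take $f_0=\mathbf c^\top\boldsymbol\varphi$, and use the oracle as the search routine. Set

$$B=\frac{8\Theta^2\sqrt m}\alpha,\quad s=\frac{\alpha\sigma}{2\sqrt m},\quad r=1,\quad\delta=\frac{\alpha s}{800B\sqrt m}.$$

Condition (4) and the conclusion of Theorem 1 each fail with probability at most $\alpha/4$.

When both hold, a better neighbor $z$ returned in the last round would satisfy $\|\boldsymbol\varphi(z)-\boldsymbol\varphi(z_t)\|<1$. Integrality would make the two vectors equal, and hence the two costs. Thus $z_t$ is locally optimal for $\mathbf c+\boldsymbol\theta_t$. The shift has expected TV cost at most $\alpha/4$, so Lemma 2 completes the proof. ∎

**Remark 3.** Theorem 4 covers local max-cut on every graph, $k$-opt tours for fixed $k$, and pure equilibria of network coordination games. It also covers congestion games with independently perturbed delays and efficient best responses for all real delays. There, $\varphi_{e,l}$ indicates that resource $e$ has load at least $l$.

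Local optimality is checkable. Repeating with $\alpha=1/2,1/4,\dots$ therefore gives an always-correct algorithm whose running time has a polynomial tail bound, as in [14]. Unlike [15]–[18], we do not bound arbitrary improving sequences or treat arbitrary bounded densities.

### B. Smooth Non-Convex Optimization

In a continuous problem, the isolation property gives positive curvature.

**Theorem 5 (Smoothed Local Minimization).** *Let $\psi:\mathbb R^m\to\mathbb R$ have $\Theta$-Lipschitz gradient and Hessian, with $\psi(\mathbf0)=0$ and $\psi(\mathbf z)\ge\|\mathbf z\|^2/\Theta-\Theta$. Let $\mathbf c$ be $(\Theta,\sigma)$-smoothed, and let $0<\varepsilon\le1/4$.*

*With probability at least $1-\alpha$, one can find a point within $\varepsilon$ of a strict local minimizer of $\psi(\mathbf z)+\mathbf c^\top\mathbf z$ using*

$${\rm poly}(m,\Theta,1/\sigma,1/\alpha)+O(\log\log(1/\varepsilon))$$

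*evaluations of the function, gradient and Hessian. The least Hessian eigenvalue at that minimizer is at least $1/{\rm poly}(m,\Theta,1/\sigma,1/\alpha)$.*

*Proof.* Take $f_0(\mathbf z)=\psi(\mathbf z)+\mathbf c^\top\mathbf z$, $\boldsymbol\varphi(\mathbf z)=\mathbf z$ and $z_0=\mathbf0$. The routine returns nothing if $\|\boldsymbol\theta\|>1$. Otherwise it returns:

- the points $\mathbf z\pm r\mathbf u$, where $\mathbf u$ is a unit eigenvector for the least Hessian eigenvalue;
- a step of length $r$ along $-\nabla f_{\boldsymbol\theta}(\mathbf z)$, if this gradient is nonzero.

Except with probability $\alpha/4$, we have $\|\mathbf c\|\le C:=8\Theta\sqrt m/\alpha$. In a round with $\|\boldsymbol\theta_k\|\le1$, the inequality $f_{\boldsymbol\theta_k}(z_k)\le0$ then gives $\|z_k\|\le\Theta(C+2)$. Smoothness and the lower bound on $\psi$ give $\|\nabla\psi(\mathbf0)\|\le\sqrt2\,\Theta$. Hence (4) holds with a polynomial $B$ that is independent of $r\le1$.

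Choose

$$s=\frac{\alpha\sigma}{4\sqrt m},\quad K=\frac{800B\sqrt m}{s\alpha},\quad\mu=\frac1{16K},\quad r=\frac{\mu^2}{2\Theta^2},\quad\delta=\frac rK.$$

With probability at least $1-3\alpha/4$, the bound on $\mathbf c$ holds, $\|\boldsymbol\theta_t\|\le1$, and Theorem 1 applies. All points returned in the last round are at distance $r$ from $z_t$. Their values therefore exceed $f_{\boldsymbol\theta_t}(z_t)+\mu r^2$.

Apply Taylor's theorem to the gradient step and to the average over $z_t\pm r\mathbf u$. This gives

$$\|\nabla f_{\boldsymbol\theta_t}(z_t)\|\le\frac{\Theta r}2=\frac{\mu^2}{4\Theta},\qquad\nabla^2f_{\boldsymbol\theta_t}(z_t)\succeq\Big(2\mu-\frac{\Theta r}3\Big)\mathbf I\succeq\mu\mathbf I.$$

Under these two inequalities and a $\Theta$-Lipschitz Hessian, the Newton–Kantorovich theorem [25] gives a zero of the gradient within $\mu/(2\Theta)$ of $z_t$. The $k$th Newton iterate is within $(\mu/\Theta)2^{-2^k}$ of it. The Hessian at this zero is at least $(\mu/2)\mathbf I$. Apply Lemma 2 to the shift $\mathbf c\mapsto\mathbf c+\boldsymbol\theta_t$, whose expected TV cost is at most $\alpha/8$. ∎

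### C. Worst-Case Data

Finally, we show that the unperturbed regression problem is hard.

**Theorem 6 (Worst-Case Hardness).** *Fix rational $\tau,\lambda,\gamma$. Computing a stationary point of (1) with MCP or SCAD is CLS-hard, even for rational data whose magnitudes are polynomial in $N$.*

*Proof.* Finding a KKT point of a rational quadratic $q$ on $[0,1]^d$ is CLS-complete [12]. Choose a rational $u_0>0$ near which $g''=-\kappa<0$. Scale $q$ so that $\|\nabla^2q\|\le\kappa$. Then $H(\mathbf x)=q(\mathbf x)+\kappa\|\mathbf x\|^2/2$ is convex.

*Polyhedral approximation.* We use the construction underlying [26], [27]. For $z_0=u\in[0,1]$, maximize $\sum_{l=1}^K4^{-l}z_l$ subject to

$$0\le z_l\le2\min(z_{l-1},1-z_{l-1}).$$

The value is within $4^{-K}$ of $u(1-u)$. Indeed, the associated dynamic programming operator is a $1/4$-contraction with this fixed point.

Rational elimination writes $H$ as an affine function plus a non-negative combination of squares of affine maps into $[0,1]$. We therefore obtain a polytope and an affine function $c$ with

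$$\mathcal K=\{\mathbf v=(\mathbf x,\mathbf z)\in[0,1]^P:\mathbf A\mathbf v\le\mathbf b\},\qquad\Big|\min_{\mathbf z:(\mathbf x,\mathbf z)\in\mathcal K}c(\mathbf x,\mathbf z)-H(\mathbf x)\Big|\le\varepsilon$$

for all $\mathbf x\in[0,1]^d$. Their size is polynomial in the input size and $\log(1/\varepsilon)$. Scale the constraints so that the absolute entries of $\mathbf A$ and $\mathbf b$ sum to at most one.

*Regression instance.* Put $\mathbf w=\mathbf w^0+\nu\mathbf v$. Here $w_p^0=u_0$ on the $\mathbf x$ coordinates and $w_p^0=\gamma\lambda+1$ on the others. The number $\nu>0$ is small, with $\nu\|\nabla c\|_\infty\le1$.

Choose observations so that the check loss divided by $n$ equals, up to a constant,

$$\nu^2c(\mathbf v)-\nu g'(u_0)\mathbf1^\top\mathbf x+\nu\|(\mathbf A\mathbf v-\mathbf b)_+\|_1+(2\lambda+3)\nu\,{\rm dist}_1(\mathbf v,[0,1]^P)+E(\mathbf v),$$

where ${\rm dist}_1$ is $l_1$ distance and $E\ge0$ is convex and vanishes on the cube.

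This is possible because $\rho_\tau(u)=\tau u+(-u)_+$. Use one observation for each hinge, and one more to correct the linear part. Give the last observation a response large enough that its residual is positive on the cube; its hinge is $E$. All data have polynomial magnitude.

*Stationary points.* Outside the cube, moving toward it is a descent direction, since $2\lambda+3$ dominates the other slopes and $E$ does not increase. On the cube, for small $\nu$,

$$F/n={\rm const}+\nu^2\big(c(\mathbf v)-\kappa\|\mathbf x\|^2/2\big)+\nu\|(\mathbf A\mathbf v-\mathbf b)_+\|_1.$$

For points of the cube, Hoffman's error bound for rational systems gives ${\rm dist}(\mathbf v,\mathcal K)\le2^{\rm poly}\|(\mathbf A\mathbf v-\mathbf b)_+\|_1$. With a suitable $\nu=2^{-\rm poly}$, moving toward $\mathcal K$ is thus a descent direction from outside $\mathcal K$.

Every stationary point $(\mathbf x,\mathbf z)$ therefore lies in $\mathcal K$ and minimizes $c(\mathbf v')-\kappa\mathbf x^\top\mathbf x'$ over $\mathcal K$. Consequently,

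$$q(\mathbf x)\le q(\mathbf x')+\kappa\|\mathbf x'-\mathbf x\|^2/2+2\varepsilon\qquad\text{for all }\mathbf x'\in[0,1]^d.$$

Taking $\mathbf x'=\mathbf x+\sqrt\varepsilon(\mathbf x''-\mathbf x)$ gives $\nabla q(\mathbf x)^\top(\mathbf x''-\mathbf x)\ge-\varepsilon'$ for all $\mathbf x''\in[0,1]^d$, where $\varepsilon'=(\kappa d+2)\sqrt\varepsilon$.

*Rounding.* For each $p$, one of $x_p\le0$ and $\partial_pq\le0$ holds up to $\sqrt{\varepsilon'}$. So does one of $x_p\ge1$ and $\partial_pq\ge0$. Select these inequalities, and minimize their largest violation over $[0,1]^d$.

This linear program has value either zero or at least $2^{-\rm poly}$, where the polynomial depends only on the size of $q$. For a sufficiently small $\varepsilon$ of polynomial bit length, its value is zero. Its solution is an exact KKT point of $q$. ∎

## VI. Conclusion

Slow random drift lets a search routine find a solution that is isolated among the candidates it generates. When the input is itself noisy, the drift can be arranged to end at that input. This gives smoothed polynomial-time local optimization for linear-cost combinatorial problems, smooth non-convex functions, and quantile regression with piecewise linear penalties.

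For MCP and SCAD, exact stationarity is CLS-hard in the worst case, while a strict local minimizer is computable in smoothed subexponential time. We have not proved a polynomial bound for these two penalties, and whether one exists remains open. The polynomials above have high degree, so practical versions of noise tracking also require further work.
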